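# A Short Proof of the Tight Lower Bound for Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof (SP) classification, $n$ agents label a shared set of data points, and a mechanism must select a classifier with low average error without rewarding false labels. Meir, Almagor, Michaely and Rosenschein [13] stated that no randomized SP mechanism has an approximation ratio below $3-\frac2n$, even with three classifiers. Their argument is a reduction to Gibbard's characterization of randomized voting rules.

We prove this theorem directly from the definition of strategyproofness. The proof compares four datasets in which the agents form two groups, and four in which they form three groups. It uses no characterization theorem. It also produces a finite bad dataset for every SP mechanism, which the original statement promised only under additional assumptions.

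**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent Systems*

**General Terms:** Theory, Economics

**Keywords:** Mechanism design, Classification, Lower bounds

## 1. INTRODUCTION

A learning algorithm that collects labels from interested parties invites them to lie. If payments are unavailable, truthfulness must be bought with accuracy, and the basic question is how much accuracy it costs. For binary classification with shared inputs, letting a uniformly random agent choose the classifier costs a factor of at most $3-\frac2n$ [14]. The main theorem of Meir et al. [13] says that no SP mechanism improves on this factor. This paper gives a short, self-contained proof of that theorem.

### 1.1 Motivation

An agent's labels reveal both her ranking of the classifiers and the intensity of her preferences. The proof in [13] first argues that an SP mechanism ignores intensities (Lemma 8 there), and then applies Gibbard's theorem on ranking-based rules [8]. However, SP mechanisms can respond to intensities.

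**An example.** Let there be three classifiers x, y, z. Offer agent 1 either y or a fair coin toss between x and z, and give her the option with fewer expected errors on her labels. This mechanism is SP. Yet if she ranks $\mathrm x\succ\mathrm y\succ\mathrm z$, the outcome depends on whether y is nearly as good as x or nearly as bad as z.

Thus Lemma 8 of [13] fails as stated; the strict inequality in its displayed chain points the wrong way. The example has an unbounded approximation ratio, so it does not contradict the theorem. It does show that a proof must deal with intensities in some other way.

### 1.2 Related Work

**Strategyproof classification.** The shared input model and the upper bound are due to Meir, Procaccia and Rosenschein [14]. We use the three-classifier setting of [13], and our final dataset is a variant of the one in their Lemma 11. In the related problem of selecting a candidate in $\mathbb R^d$, Feldman, Fiat and Golomb [7] prove a lower bound of $3-\frac2{d+1}$ for mechanisms that see only top choices.

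**Random dictatorship.** The closest earlier result is Hylland's theorem [10]: with at least three alternatives, an SP and unanimous rule that maps utility functions to lotteries is a random dictatorship. Further proofs were given by Dutta, Peters and Sen [4, 5], who also study finite utility grids, and by Nandeibam [16]. Hylland's theorem offers another route to the lower bound, but that route leaves the whole difficulty inside the citation.

Farace [6] recently gave a short proof of Gibbard's theorem, which concerns only rules that see rankings. Brandt [3] obtains a dictatorship theorem for utility reports, assuming ex ante efficiency and at least four alternatives. Neither result applies here.

**Other related work.** Several of our tools are borrowed. Agents whose second choice is almost as good as their first are used in [4, 5], whose two-agent analysis is the nearest relative of our Lemma 4. The telescoping sum in that lemma is a discrete envelope argument, familiar from auctions and bilateral trade [15, 9]. Lemma 5 adapts the cyclic profile from proofs of Arrow's theorem [1]. Subadditive coalition power appears in Barberà and Sonnenschein [2], and a coalition power function is also central to [16].

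### 1.3 Our Contribution

We prove the lower bound without determining what SP mechanisms look like. We show only that the power of a coalition is almost subadditive. Since all $n$ agents together have power 1, some agent has power at least about $\frac1n$, and this is enough.

For consistent or granular mechanisms, we recover the bounds of [13] on the size of the bad dataset, with constants that do not depend on $n$. For all other mechanisms we obtain an explicit finite size. The same argument gives the optimal ratio for every vector of agent weights.

## 2. MODEL AND NOTATIONS

### 2.1 Classification

**Classifiers.** The input space is $\mathcal X=\{\mathrm x,\mathrm y,\mathrm z\}$. The concept class $\mathcal C$ has three classifiers, each labeling one input point positive and the other two negative. We name a classifier by its positive point. The letters $a,b,c$ always stand for x, y, z in some order.

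An *instance* $S$ consists of a public list of data points from $\mathcal X$, a set $I$ of $n\ge2$ agents with positive weights $w_i$ summing to 1, and each agent's private binary labeling of the list. As in [13], an input point may appear several times, and its copies may be labeled differently.

The *private risk* $\mathbf R_i(a,S)$ is the fraction of data points on which classifier $a$ disagrees with agent $i$. The *global risk* is $\mathbf R_I(a,S)=\sum_i w_i\mathbf R_i(a,S)$, and $r^*(S)$ is its minimum over $\mathcal C$. The risk of a lottery is its expected risk.

**Mechanisms.** A *mechanism* $\mathcal M$ maps instances to lotteries over $\mathcal C$. Its *approximation ratio* is the least $L$ such that $\mathbf R_I(\mathcal M(S),S)\le L\,r^*(S)$ for all $S$. The mechanism is

- *strategyproof* if no agent can ever lower her private risk by reporting false labels;
- *consistent* if repeating every labeled data point the same number of times leaves the outcome unchanged;
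- *$\mu$-granular* if all its output probabilities are integer multiples of $\mu>0$.

The following upper bound shows that our results are tight. It is not used in any proof. Let $p_i'=\frac{w_i}{2(1-w_i)}$ and $\alpha_{\mathbf w}=1/\sum_i p_i'$.

**THEOREM 1** (Meir et al. [13, Theorem 19]). *Selecting agent $i$'s best classifier with probability $\alpha_{\mathbf w}p_i'$ is SP, and has approximation ratio at most $1+\alpha_{\mathbf w}$ on instances with weights $\mathbf w$. For uniform weights, $1+\alpha_{\mathbf w}=3-\frac2n$.*

### 2.2 Voting with Labels

An instance of *order* $k$ has $k$ copies of each input point. A *type* is a vector $u\in\{0,\dots,k\}^{\mathcal X}$. An agent of type $u$ labels the first $u(a)$ copies of each point $a$ positive, and the rest negative. On her labels, classifier $a$ makes

$$k-u(a)+u(b)+u(c)\;=\;k+\|u\|_1-2u(a) \tag{1}$$

errors. Hence she ranks lotteries $p$ by the *utility* $u\cdot p$, preferring larger values. We need only two kinds of types.

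- Type $\hat a$ has $u(a)=k$ and $u(b)=u(c)=0$. It seeks to **maximize $p(a)$**.
- Type $[ab]_m$, for $1\le m\le k$, has $u(a)=m$, $u(b)=m-1$ and $u(c)=0$. Its utility is $m-p(b)-m\,p(c)$, so it seeks to **minimize the loss $p(b)+m\,p(c)$**.

We use strategyproofness through the following standard fact (see, e.g., [11]).

**OBSERVATION 2.** *Under an SP mechanism, a set of agents of the same type $u$ cannot increase $u\cdot p$ by jointly changing their reports.*

*Proof.* Change the reports one at a time. Each change is a lie by a single agent of type $u$, so it does not increase $u\cdot p$. □

## 3. RESULTS

### 3.1 Multiple Agents with Uniform Weights

The following statement contains Theorem 4 of [13].

**THEOREM 3.** *Let $\mathcal M$ be an SP mechanism for $\langle\mathcal X,\mathcal C\rangle$, let $n\ge2$, and let $\epsilon>0$. Some instance $S$ with $n$ equally weighted agents and $3k$ data points satisfies*

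$$\mathbf R_I(\mathcal M(S),S)>\Big(3-\frac2n-\epsilon\Big)\,r^*(S),$$

*where we may take*

- *(i) $k=\lceil \exp(2\lceil 13n/\epsilon\rceil^2)\rceil$ for any $\mathcal M$;*
- *(ii) $k=\lceil 2/\epsilon\rceil$ if $\mathcal M$ is consistent;*
- *(iii) $k=\lceil 2/\epsilon+3/\mu\rceil$ if $\mathcal M$ is $\mu$-granular.*

The proof has three steps:

1. When the agents are split between two classifiers, the third is rarely selected.
2. Consequently, the power of coalitions is almost subadditive.
3. So some agent has power at least about $\frac1n$, even when she is nearly indifferent.

*Proof of Theorem 3.* Consider instances of order $k$. If all agents have type $\hat a$, then $a$ has risk zero and the other classifiers have positive risk. Unless $\mathcal M$ returns $a$ with certainty, this instance proves the theorem. We therefore assume that it does so for every $a$, and call this property *unanimity*. The lemmas below hold at any order at which $\mathcal M$ is unanimous.

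A *contest* is an instance in which a set $B\subseteq I$ reports $\hat b$ and all other agents report $\hat a$. Sets of agents may be empty throughout. Let $f_{ab}(B)$ be the probability of $b$ in this contest, and define the *power* of $B$ as

$$f(B)=\max_{a\ne b}f_{ab}(B).$$

By unanimity, $f(\emptyset)=0$ and $f(I)=1$. Let $\eta$ be the largest probability, over all contests, of the third classifier $c$. Write $H_k=\sum_{m=1}^k\frac1m$.

**LEMMA 4 (TWO GROUPS).** *We have $\eta\le 2/H_k$. If $\mathcal M$ is $\mu$-granular and $k>1/\mu$, then $\eta=0$.*

*Proof.* Fix a contest, and let $A=I\setminus B$. For $1\le m\le k$, name four outcomes as follows.

| | $B$ reports $\hat b$ | $B$ reports $[ba]_m$ |
|---|:-:|:-:|
| $A$ reports $\hat a$ | $q$ | $s_m$ |
| $A$ reports $[ab]_m$ | $r_m$ | $t_m$ |

By Observation 2, neither group gains by leaving the lower right cell, and neither gains by leaving the upper left cell. These two facts give, respectively, the first and second inequality in each line:

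$$\begin{aligned}
t_m(a)+m\,t_m(c)&\;\le\; r_m(a)+m\,r_m(c)\;\le\; q(a)+m\,r_m(c),\\
t_m(b)+m\,t_m(c)&\;\le\; s_m(b)+m\,s_m(c)\;\le\; q(b)+m\,s_m(c).
\end{aligned}$$

The left-hand sides add up to at least 1, and $q(a)+q(b)=1-q(c)$. Hence

$$\frac{q(c)}m\;\le\; r_m(c)+s_m(c). \tag{2}$$

Let $L_m=r_m(b)+m\,r_m(c)$ be the loss of $A$ in the lower left cell. By unanimity, $A$ can obtain $b$ with certainty by reporting $\hat b$, so $L_m\le1$. For $m\ge2$, a group of type $[ab]_{m-1}$ can report $[ab]_m$, so

$$L_{m-1}\;\le\; r_m(b)+(m-1)\,r_m(c)\;=\;L_m-r_m(c).$$

Together with $r_1(c)\le L_1$, this telescopes to $\sum_{m=1}^k r_m(c)\le L_k\le1$. Symmetrically, $\sum_{m=1}^k s_m(c)\le1$. Summing (2) over $m$ gives $q(c)H_k\le2$.

In the granular case, $r_k(c)\le L_k/k<\mu$, so $r_k(c)=0$. Likewise $s_k(c)=0$, and (2) gives $q(c)=0$. □

Let $\gamma$ be the maximum of $f(B\cup C)-f(B)-f(C)$ over disjoint sets $B,C\subseteq I$. Taking both sets empty shows that $\gamma\ge0$.

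**LEMMA 5 (THREE GROUPS).** *For every $1\le m\le k$, we have $\gamma\le3\left(m\eta+\frac1m\right)$.*

*Proof.* Let $B,C$ be disjoint, let $A$ consist of the remaining agents, and put $\delta=m\eta+\frac1m$. Name the points so that $f(B\cup C)=f_{ac}(B\cup C)$. Consider four instances.

| $A$ reports | $B$ reports | $C$ reports | outcome |
|:-:|:-:|:-:|:-:|
| $[ab]_m$ | $[bc]_m$ | $[ca]_m$ | $t$ |
| $[ab]_m$ | $[bc]_m$ | $[ab]_m$ | $s$ |
| $[ab]_m$ | $\hat b$ | $[ab]_m$ | $r$ |
| $\hat a$ | $\hat b$ | $\hat a$ | $q$ |

We apply Observation 2 three times.

- $C$ does not gain by moving from row 1 to row 2. Thus $t(a)+m\,t(b)\le s(a)+m\,s(b)$, and so $t(b)\le s(b)+\frac1m$.
- $B$ does not gain by moving from row 3 to row 2. Thus $s(b)\le r(b)$.
- $A\cup C$ does not gain by moving from row 3 to row 4. Thus $r(b)+m\,r(c)\le q(b)+m\,q(c)$, and so $r(b)\le f_{ab}(B)+m\eta$.

Together these give $t(b)\le f_{ab}(B)+\delta$. Row 1 is unchanged when $(a,b,c)$ and $(A,B,C)$ are rotated together. The same argument therefore gives $t(c)\le f_{bc}(C)+\delta$ and $t(a)\le f_{ca}(A)+\delta$. Adding the three bounds,

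$$1\le f_{ca}(A)+f(B)+f(C)+3\delta.$$

Finally, $f_{ca}(A)$ and $f_{ac}(B\cup C)$ are the probabilities of $a$ and of $c$ in the same instance. Hence

$$f(B\cup C)\le1-f_{ca}(A)\le f(B)+f(C)+3\delta. \qquad\square$$

**LEMMA 6 (A BAD INSTANCE).** *Some instance $S$ of order $k$ has $r^*(S)>0$ and*

$$\frac{\mathbf R_I(\mathcal M(S),S)}{r^*(S)}\;\ge\;3-\frac2n-\Big(\frac2{k+1}+2n\gamma\Big).$$

*Proof.* Removing agents one at a time gives

$$1=f(I)\le\sum_{i\in I}f(\{i\})+n\gamma. \tag{3}$$

So $f_{ab}(\{i\})\ge\frac1n-\gamma$ for some $i,a,b$. In $S$, give agent $i$ type $[ba]_1$, which has a single positive label, on $b$. Give everyone else type $\hat a$. Agent $i$ seeks to maximize the probability of $b$ and could report $\hat b$. Thus $p=\mathcal M(S)$ satisfies $p(b)\ge\frac1n-\gamma$.

By (1), summed over all agents, $a$ makes $k+1$ errors, $b$ makes $k-1+2k(n-1)$ errors, and $c$ makes two more than $b$. So $a$ is optimal, and the risk of $b$ is $(1+D)\,r^*(S)$, where

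$$D=2(n-1)-\frac{2n}{k+1}\in[0,2n].$$

The ratio is therefore at least $1+p(b)D\ge1+\frac Dn-2n\gamma$, which is the claimed bound. □

It remains to check that $\frac2{k+1}+2n\gamma<\epsilon$ in each case. If $m$ is a positive integer and $k\ge e^{2m^2}$, then $k\geq m$ and $H_k\ge2m^2$. Lemmas 4 and 5 then give

$$\gamma\le\frac6m\qquad\text{whenever } k\ge e^{2m^2}. \tag{4}$$

**(i) Arbitrary mechanisms.** Apply (4) with $m=\lceil13n/\epsilon\rceil$. Then $\frac2{k+1}+2n\gamma<\frac{2+12n}m\le\epsilon$.

**(ii) Consistent mechanisms.** Every contest, including the unanimous ones, is a repetition of a contest of order 1. So unanimity holds at every order, and $\gamma$ does not depend on the order. Applying (4) at large orders shows that $\gamma=0$. Also, $\frac2{k+1}<\epsilon$.

**(iii) Granular mechanisms.** Since $k>3/\mu$, Lemma 4 gives $\eta=0$, and Lemma 5 with $m=k$ gives $\gamma\le\frac3k<\mu$. As $\gamma$ is a nonnegative multiple of $\mu$, it is zero. Again, $\frac2{k+1}<\epsilon$. ■

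### 3.2 Weighted Agents

The values of the weights matter only in the last step. Repeating that step shows that the mechanism of Theorem 1 is optimal for each weight vector separately.

**COROLLARY 7.** *For every weight vector $\mathbf w$, every SP mechanism for $\langle\mathcal X,\mathcal C\rangle$ has approximation ratio at least $1+\alpha_{\mathbf w}$ on instances with weights $\mathbf w$.*

*Proof.* If unanimity fails at some order, the ratio is infinite. Otherwise (3) and (4) hold as before, so $\gamma\to0$ as $k\to\infty$. The numbers $\alpha_{\mathbf w}p_i'$ sum to 1, so by (3) there are $i,a,b$ with $f_{ab}(\{i\})\ge\alpha_{\mathbf w}p_i'-\gamma$.

Build the instance of Lemma 6 for these $i,a,b$. The weighted error counts of $a$ and $b$ are $w_i(k+1)$ and $w_i(k-1)+2k(1-w_i)$, and $c$ is worse than both. For large $k$, the ratio on this instance is thus at least

$$1+(\alpha_{\mathbf w}p_i'-\gamma)\cdot\frac{2k(1-w_i)-2w_i}{w_i(k+1)}.$$

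For each of the finitely many $i$, the fraction tends to $1/p_i'$. Hence the bound tends to $1+\alpha_{\mathbf w}$. ■

## 4. DISCUSSION

The lower bound needs much less than a dictatorship theorem. We never show that the mechanism ignores intensities, that it decomposes into simpler rules, or that power is additive. The third classifier is used only to make power almost subadditive. With two classifiers there is no such constraint, and a ratio of 2 is attainable [12].

**Future research.** For unrestricted mechanisms our dataset has size exponential in $(n/\epsilon)^2$, because the harmonic sum in Lemma 4 grows slowly. We do not know whether a size polynomial in $n/\epsilon$ always suffices.
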